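# A Short Proof of the Cryptogenography Capacity Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniformly random set of $l$ people in an arbitrarily large, collaborating crowd knows a secret. They want to reveal it by public communication, while an observer with unlimited computing power suspects nobody with probability above $c\in(0,1)$. Jakobsen showed that, as $l\to\infty$ and the error tends to $0$, the best possible rate is $\frac{-\log(1-c)}{c}-\log(e)$ bits per leaker. The answer is the same whether the limit $c$ must hold always or only with high probability. We give a short, self-contained proof of this theorem. The upper bound compares what a protocol does with $0$, $l$ and $l+1$ leakers. The lower bound comes from an explicit elimination game in which the limit $c$ is never exceeded.

## 1 Introduction

A hundred people in a large city know a password, and they would like Frank to learn it. Unfortunately, Eve sees everything that happens in the city, and she will arrest anyone she is sufficiently sure is one of the hundred.

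So the city holds one party for each possible password, and everybody attends all of them. During each party the guests drift home at random, except that those who know the password never leave the party belonging to it. Frank just looks for the party that will not die down. Eve would like to wait until only the hundred are left, but every party has the same house rule: when the crowd has shrunk to a certain size, the lights go out and all remaining guests leave together. However the random choices fall, Eve is left with a room full of almost equally good suspects.

We show that this procedure is asymptotically optimal, and that both its analysis and the proof of optimality are short.

### 1.1 Previous Work and Our Results

Cryptogenography was introduced by Brody, Jakobsen, Scheder and Winkler [2], for one leaker holding one bit. Later work includes [4] on the two-player game and [6] on a computational variant. The problem with many leakers is due to Jakobsen, whose main result is the following [5, Corollary 19]. The terms are defined in Section 2.1.

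**Theorem 1.** *For every $c\in(0,1)$, the safe and the risky $c$-capacity for $\mathrm{Fixed}$ both equal*
$$C(c)=\frac{-\log(1-c)}{c}-\log(e).$$

The only earlier proof we know of is Jakobsen's, which has three parts.

1. Safe protocols are bounded by following a measure of suspicion from message to message and then applying Fano's inequality.
2. Risky protocols are built by applying Shannon's coding theorem to independent leakers, and then transferring the result to a fixed number of leakers.
3. Risky protocols are converted into safe ones. They are rewritten with nearly balanced bits, the leakers are stopped near the threshold, and a continuity argument removes the resulting loss in $c$.

We instead bound *risky* protocols and construct *safe* ones, so no conversion is needed. We also avoid the coding theorem and the detour through independent leakers. The upper bound rests on one inequality about non-negative numbers, and the lower bound on a swap of two players and two binomial tail estimates.

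Several ingredients are borrowed. The product formula (2) is the rectangle property of randomised protocols, see for example [1]. Comparing with a distribution that does not depend on the message is the usual way to prove coding converses [7]. The convexity bound (1) is used in [5, Theorem 5]. Giving each message its own time slot is orthogonal signalling, as in Verdú's work on capacity per unit cost [8], and it resembles the museum example in [5]. Letting non-leakers eliminate themselves is an idea from [2], and stopping before anyone becomes too suspicious is an idea from [5]. What we add is the comparison with one extra leaker, and a game in which a public head count guarantees safety.

### 1.2 Paper Outline

Section 2 describes the model. Section 3 proves the upper bound in Theorem 1, and Section 4 proves the lower bound. Section 5, which is not needed for Theorem 1, gives short derivations of two related results from [5]. We do not treat the results of [5] on general $\mathfrak L$-structures, on the original game, or on non-collaborating players.

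## 2 Preliminaries

Random variables are discrete, logarithms have base $2$, and $\mathrm B(n,\theta)$ is the binomial distribution. We use the inequalities of Jensen, Hölder, Markov and Chebyshev, and the limit $(l!)^{1/l}/l\to1/e$. From information theory, Theorem 1 needs only that the entropy of a tuple is at most the sum of the entropies of its entries [3].

The function $-\log(1-p)$ is convex and vanishes at $0$, so
$$-\log(1-p)\le \frac{-\log(1-c)}{c}\,p\qquad\text{for }0\le p\le c<1. \tag{1}$$

### 2.1 Model

We use the collaborating model of [5]. There are $n$ players. The secret $X$ is uniform on $\mathcal X=\{1,\dots,M\}$, where $M=2^{\lceil h\rceil}$. The set $S$ of *leakers* is independent of $X$ and has a publicly known distribution $L$. Each player knows whether she is a leaker, and the leakers know $X$.

Given the messages broadcast so far, a *protocol* either stops or names the next speaker together with distributions $p_?$ and $(p_x)_{x\in\mathcal X}$. The speaker draws her message from $p_X$ if she is a leaker, and from $p_?$ otherwise. The number of messages is bounded. The full transcript is $T$, and Frank guesses that the secret is $D(T)$. Eve is told the secret, so her probability that player $i$ is a leaker is
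$$c_i=c_i(x,t)=\Pr(i\in S\mid X=x,T=t).$$

**Definition 1.** Let $G_x$ be the set of transcripts $t$ that have positive probability given $X=x$ and satisfy $D(t)=x$ and $c_i(x,t)\le c$ for all $i$. We have a *risky $(n,h,L,c,\epsilon)$-protocol* if $\Pr(T\in G_x\mid X=x)\ge1-\epsilon$ for every $x$. It is *safe* if, in addition, $c_i(x,t)\le c$ for all $i$ and all pairs $(x,t)$ of positive probability.

**Definition 2.** Let $\mathrm{Fixed}(l,n)$ be the uniform distribution on sets of $l$ out of $n$ players. A rate $R$ is *safely (riskily) $c$-achievable for* $\mathrm{Fixed}$ if, for every $\epsilon>0$, there are safe (risky) $(n,lR,\mathrm{Fixed}(l,n),c,\epsilon)$-protocols with $l$ arbitrarily large. There is no restriction on $n$. The *safe (risky) $c$-capacity* is the supremum of these rates.

A protocol can be run with any set of leakers, including sets that $L$ never produces. If this leads to a partial transcript for which it gives no instruction, we let it stop.

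Fix $x$ and $t$. Let $u_i$ be the product of the probabilities that the distributions $p_?$ give to the messages of player $i$ in $t$, and define $v_i$ in the same way from $p_x$. With secret $x$ and leaker set $s$, the probability of $t$ is $\prod_{i\in s}v_i\prod_{i\notin s}u_i$. In particular, $Q(t)=\prod_iu_i$ is the distribution of the transcript when nobody leaks, and it does not depend on $x$. When $Q(t)>0$, we call $r_i=v_i/u_i$ the *weight* of player $i$, and the probability of $t$ becomes
$$Q(t)\,r^s,\qquad\text{where } r^s=\prod_{i\in s}r_i. \tag{2}$$
Under $\mathrm{Fixed}(l,n)$, Eve's posterior probability of an $l$-set $s$ is therefore proportional to $r^s$.

If $t\in G_x$, then each $c_i<1$, so each $u_i>0$ and the weights are defined. The sets $G_x$ are disjoint, so
$$\sum_{x\in\mathcal X}Q(G_x)\le1. \tag{3}$$

## 3 Bounds on leakage

By (3), we can bound $M$ by showing that no $Q(G_x)$ is very small. We first see what reasonable doubt says about the weights of a single transcript.

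**Lemma 2.** *Let $r_1,\dots,r_n\ge0$, let $Z_j=\sum_{|s|=j}r^s$, and let $l\ge1$ satisfy $Z_l>0$. Let $S$ be a random $l$-set with $\Pr(S=s)=r^s/Z_l$. If $c_i=\Pr(i\in S)\le c<1$ for all $i$, then*
$$Z_l\le(1-c)^{-l/c}\left(\frac{(l+1)Z_{l+1}}{l\,Z_l}\right)^{l}.$$

*Proof.* Players of weight $0$ can be deleted, so assume that all $r_i$, and hence all $c_i$, are positive. We have
$$\sum_ic_i=l,\qquad \sum_i(1-c_i)r_i=\frac1{Z_l}\sum_{|s|=l}\ \sum_{i\notin s}r^{s}r_i=\frac{(l+1)Z_{l+1}}{Z_l}. \tag{4}$$
The entropy of $S$ is at most the sum of the entropies of the indicators of $i\in S$. That is,
$$\log Z_l-\sum_ic_i\log r_i\le-\sum_i\big(c_i\log c_i+(1-c_i)\log(1-c_i)\big).$$
Rearranging gives
$$\log Z_l\le\sum_ic_i\log\frac{(1-c_i)r_i}{c_i}+\sum_i-\log(1-c_i).$$
By (4) and Jensen's inequality with coefficients $c_i/l$, the first sum is at most $l\log\frac{(l+1)Z_{l+1}}{lZ_l}$. By (1), the second is at most $-\frac lc\log(1-c)$. ∎

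The quantity $Z_{l+1}$ describes what the protocol would do with one leaker too many. All we need to know about that experiment is that its probabilities add up to $1$.

**Proposition 3.** *For $c,\epsilon\in(0,1)$ and $l\ge1$, every risky $(n,h,\mathrm{Fixed}(l,n),c,\epsilon)$-protocol satisfies*
$$M(1-\epsilon)^{l+1}\le A,\qquad\text{where }A=\frac{l!}{l^l}(1-c)^{-l/c}.$$
*Hence no rate above $C(c)$ is riskily $c$-achievable for $\mathrm{Fixed}$.*

*Proof.* Fix $x$. The set $G_x$ is non-empty, and on it $l=\sum_ic_i\le cn$, so $l<n$. Let $P_j$ be the distribution of the transcript when the secret is $x$ and the leakers form a uniformly random $j$-set.

For $t\in G_x$, formula (2) gives $Z_j=\binom njP_j(t)/Q(t)$. We apply Lemma 2 to Eve's posterior. Since $(l+1)\binom n{l+1}=(n-l)\binom nl$, it says that
$$\binom nl\frac{P_l(t)}{Q(t)}\le(1-c)^{-l/c}\left(\frac{(n-l)P_{l+1}(t)}{l\,P_l(t)}\right)^l .$$
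Using $\binom nl\ge(n-l)^l/l!$, we get
$$P_l(t)^{l+1}\le A\,Q(t)\,P_{l+1}(t)^l .$$
Take $(l+1)$th roots and sum over $t\in G_x$. By Hölder's inequality,
$$(1-\epsilon)^{l+1}\le P_l(G_x)^{l+1}\le A\,Q(G_x)\,P_{l+1}(G_x)^l\le A\,Q(G_x).$$
Summing over $x$ and using (3) proves the first claim.

When $h=lR$, that claim gives
$$R\le\frac{-\log(1-c)}c+\log\frac{(l!)^{1/l}}{l}-\frac{l+1}{l}\log(1-\epsilon).$$
If $R$ is achievable, we can let $l\to\infty$ and then $\epsilon\to0$, which gives $R\le C(c)$. ∎

## 4 Reliable leakage

We now turn the parties from the introduction into a protocol. Its parameters are integers $n>k>l$ and $m\ge1$, and a number $\sigma\in(0,1)$.

**Definition 3.** In the *elimination protocol*, the players play one game for each $y\in\mathcal X$, one game after another.

- Game $y$ starts with all $n$ players in, and has up to $m$ rounds. In each round, the players who are still in take turns saying "stay" or "leave".
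- A leaker always says "stay" if $y=X$. In all other cases, the speaker says "stay" with probability $\sigma$.
- The moment only $k$ players are left, even in the middle of a round, the game is *abandoned*.

Frank guesses the first $y$ whose game was not abandoned, or $1$ if there is none.

**Lemma 4.** *In the elimination protocol with $\mathrm{Fixed}(l,n)$, we have $c_i(x,t)\le l/(\sigma k)$ for all $i$ and all $(x,t)$ of positive probability.*

*Proof.* Only game $x$ affects the weights. Let $V$ be the set of players still in when that game ends, so $|V|\ge k$. A player outside $V$ has weight $0$. A player $i\in V$ has weight $\sigma^{-m_i}$, where $m_i$ is the number of times she said "stay" in game $x$. These numbers differ by at most $1$, so $r_j\ge\sigma r_i$ for every $i$ and every $j\in V$.

Swapping $i$ and $j$ is a bijection from the $l$-sets containing $i$ to the $l$-sets containing $j$. For $j\in V$, it sends each $s$ to a set $s'$ with $r^{s'}\ge\sigma r^s$. Thus $c_j\ge\sigma c_i$, and summing over $j\in V$ gives $l\ge k\sigma c_i$. ∎

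It remains to choose the parameters so that the leakers are just enough to keep their own game going.

**Proposition 5.** *Let $c\in(0,1)$, $0<R<C(c)$ and $\epsilon>0$. For every sufficiently large $l$, the elimination protocol with suitable parameters is a safe $(n,lR,\mathrm{Fixed}(l,n),c,\epsilon)$-protocol.*

*Proof.* Fix $\sigma<1$ so close to $1$ that $a=\sigma c$ satisfies $R<C(a)$. Let $m$ be the least integer with $\theta=\sigma^m\le1/(l+1)$, and put
$$k=\lceil l/a\rceil,\qquad \lambda=k-l+l^{2/3},\qquad n=\lfloor\lambda/\theta\rfloor .$$
Then $n\ge(k-l+1)(l+1)>k>l$, and
$$\lambda-1\le(n-l)\theta\le n\theta\le\lambda\le k.$$
By Lemma 4 we always have $c_i\le c$, so we only need to bound Frank's error.

Fix $X=x$ and the set of leakers. Let every player prepare all her $m$ answers for each game in advance, and let $W_y$ count the players whose answers for game $y$ are all "stay". Game $y$ is abandoned exactly when $W_y\le k$. Moreover,
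$$W_x-l\sim\mathrm B(n-l,\theta),\qquad W_y\sim\mathrm B(n,\theta)\quad\text{for }y\ne x.$$

The variable $W_x$ has mean at least $k+l^{2/3}-1$ and variance at most $\lambda=O(l)$. By Chebyshev's inequality,
$$\Pr(W_x\le k)=O(l^{-1/3}).$$

For $y\neq x$, apply Markov's inequality to $z^{W_y}$ with $z=k/\lambda\ge1$. This gives
$$\Pr(W_y>k)\le z^{-k}\big(1+\theta(z-1)\big)^n\le(\lambda/k)^ke^{k-\lambda}=2^{-l(C(a)+o(1))},$$
where the last step uses $k/l\to1/a$, $\lambda/k\to1-a$ and $(k-\lambda)/l\to1$.

Frank is right if $W_x>k$ and $W_y\le k$ for all $y\ne x$. Since $M\le2^{lR+1}$, his error probability is at most
$$O(l^{-1/3})+2^{\,lR+1-l(C(a)+o(1))}.$$
This bound does not depend on $x$, and it tends to $0$. ∎

*Proof of Theorem 1.* We have $C(c)>0$ because $-\ln(1-c)>c$. By Proposition 5 the safe capacity is at least $C(c)$, and by Proposition 3 the risky capacity is at most $C(c)$. Every safe protocol is also risky, so both capacities equal $C(c)$. ∎

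*Remark.* Playing $M$ games takes exponentially many messages. The definition of capacity allows this, but it can also be avoided. Take $\sigma=1-1/d$ for a large prime $d$, and regard $\mathcal X$ as a subset of $\mathbb F_d^{\,j}$ with $j=O(l)$. In each of $m$ rounds, every player in turn announces a uniformly random affine map $f:\mathbb F_d^{\,j}\to\mathbb F_d$. This is her answer in all running games that she is still in, and it means "leave" in game $y$ when $f(y)=0$. A leaker conditions on $f(x)\neq0$ as long as game $x$ is running.

The weights are the same as in Lemma 4. For $y\ne x$, the value $f(y)$ is uniform given $f(x)$, so each single game has the same distribution as before. That is all Proposition 5 uses. As $n=O(l^2)$ and $m=O(\log l)$, the players now send $O(l^3\log l)$ bits in total, for fixed $c$ and $R$.

## 5 Two related results

### 5.1 Independent leakers

Let $\mathrm{Indep}_b(n)$ make each of $n$ players a leaker independently with probability $b$. Its capacities are defined as in Definition 2, but with $h=nR$ and $n$ arbitrarily large.

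**Theorem 6** ([5, Corollaries 8 and 18]). *For $0<b<c<1$, the safe and the risky $c$-capacity for $\mathrm{Indep}_b$ both equal*
$$C_b(c)=\log(1-b)-\frac bc\log(1-c).$$

*Proof.* Fix $x$, and let $P$ be the distribution of $T$ given $X=x$. When $P(t)$ and $Q(t)$ are positive, (2) gives
$$P(t)=Q(t)\prod_i(1-b+br_i),\qquad 1-c_i=\frac{1-b}{1-b+br_i}. \tag{5}$$

For the upper bound, (5) and (1) show that every $t\in G_x$ satisfies
$$Q(t)\ge P(t)(1-b)^{-n}(1-c)^{\sum_ic_i/c}.$$
Under $P$, the non-negative variable $\sum_ic_i$ has mean $bn$, so its mean given $G_x$ is at most $bn/(1-\epsilon)$. By Jensen's inequality and (3),
$$1\ge M(1-\epsilon)(1-b)^{-n}(1-c)^{bn/(c(1-\epsilon))}.$$
Take logarithms, divide by $n$, and let $n\to\infty$ and then $\epsilon\to0$. Every riskily achievable rate is thus at most $C_b(c)$.

For the lower bound, play the games of Definition 3 with a single round, without abandoning them, and with $\sigma=\frac{b(1-c)}{c(1-b)}$. Every weight is $0$ or $1/\sigma$, so by (5) every $c_i$ is $0$ or $c$. The number of players who stay has distribution $\mathrm B(n,b/c)$ in game $x$, and $\mathrm B(n,\sigma)$ in every other game.

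Choose $\alpha\in(\sigma,b/c)$, and let Frank guess a game in which at least $\alpha n$ players stay. Game $x$ qualifies with probability tending to $1$. By the Chernoff bound, each other game qualifies with probability at most $2^{-n\delta(\alpha)}$, where
$$\delta(\alpha)=\alpha\log\frac\alpha\sigma+(1-\alpha)\log\frac{1-\alpha}{1-\sigma}.$$
So every rate below $\delta(\alpha)$ is safely achievable. As $\alpha\to b/c$,
$$\delta(\alpha)\to\frac bc\log\frac{1-b}{1-c}+\Big(1-\frac bc\Big)\log(1-b)=C_b(c).\qquad∎$$

### 5.2 Suspicion

We have not used Jakobsen's bound on the mutual information $I(X;T)$, but it is of independent interest. The proof below is his argument, shortened by writing it with the Kullback–Leibler divergence $\mathrm{KL}$. Here $(X,S)$ may have any joint distribution, and $\mathrm{susp}_i(Y)=\mathbb E\,[-\log\Pr(i\notin S\mid Y)]$.

**Theorem 7** ([5, Theorems 1 and 4]). *If the suspicions involved are finite, then*
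$$I(X;T)\le\sum_i\big(\mathrm{susp}_i(X,T)-\mathrm{susp}_i(X)\big).$$
*For a single player, equality holds exactly when $T$ has distribution $Q$.*

*Proof.* Let $\mu$ be the distribution of $T$. Let $\mu_x$ be its distribution given $X=x$, and $\mu_{x,i}$ its distribution given $X=x$ and $i\notin S$. By Bayes' rule, the $i$th summand equals $\mathbb E_x\,\mathrm{KL}(\mu_x\|\mu_{x,i})$.

The chain rule [3] writes $\mathrm{KL}(\mu_x\|\mu_{x,i})$ as a sum of non-negative terms, one for each partial transcript. Where player $i$ speaks next, both $\mu_{x,i}$ and $Q$ draw the next message from $p_?$, so the term agrees with the corresponding term of $\mathrm{KL}(\mu_x\|Q)$. Dropping the other terms and summing over $i$ gives
$$\sum_i\mathbb E_x\,\mathrm{KL}(\mu_x\|\mu_{x,i})\ge\mathbb E_x\,\mathrm{KL}(\mu_x\|Q)=I(X;T)+\mathrm{KL}(\mu\|Q)\ge I(X;T).$$
With a single player nothing is dropped, so equality holds exactly when $\mu=Q$. ∎

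## 6 Open problems

For fixed $c$ and $\epsilon$, we have not determined how the largest possible $h$ differs from $lC(c)$. Proposition 3 loses about $\epsilon l\log(e)$ bits when $\epsilon$ is small, and a comparison with several extra leakers might reduce this loss.

Our protocol is explicit, and by the remark in Section 4 it needs only polynomially many bits, but Frank still has to inspect exponentially many games. It would be interesting to find an equally simple safe protocol that approaches the capacity and can be decoded in polynomial time.
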